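# Exact Trade-off between Redundant Rows and Stopping Sets for the Random Matrix Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H$ be a uniformly random binary parity check matrix of length $n$ and fixed design rate $0<R<1$. We determine the exponential growth rate of the smallest number of rows from the row space of $H$ with which belief propagation (BP) corrects every correctable pattern of at most $\ell n$ erasures. For each fixed $0<\ell\le 1-R$, this number is $2^{(E+o(1))n}$ with high probability, where
$$E=h\Big((1-\ell)\,h^{-1}\Big(\frac{R}{1-\ell}\Big)\Big)-R$$
and $h$ is the binary entropy function. This gives the exact exponent of the stopping redundancy of almost all binary linear codes of rate $R$. It also gives the best relative stopping distance and the best erasure threshold attainable with a prescribed exponential number of rows.

We further prove that redundant rows alone are not optimal: parity check matrices with untransmitted state bits can be exponentially smaller. For these matrices we give upper and lower exponents, which do not coincide.

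**Keywords:** Stopping set, Stopping redundancy, Random matrix ensemble, Covering radius

## I. Introduction

The failure of BP on the binary erasure channel (BEC) is governed by the stopping sets (SS) of the parity check matrix in use [1]. Appending linearly dependent rows removes stopping sets without changing the code, but it raises the decoding cost. Schwartz and Vardy [2] defined the *stopping redundancy* as the number of rows needed to make the stopping distance equal to the minimum distance. The notion was extended to smaller stopping distances in [5], and to correctable patterns beyond the minimum distance in [4], [6], [8].

Wadayama [7] studied this trade-off for dense random matrices. He divided the rows into blocks and appended all linear combinations within each block. At rate $1/2$, his bound guarantees relative stopping distance $0.083$ with $2^{n/2}$ rows, compared with $0.065$ for the best regular LDPC ensemble. This leaves open what the *best* choice of redundant rows can achieve.

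The known bounds are exponentially far apart. Random sampling from the dual code [3], [4] handles $\ell n$ erasures with $2^{(\ell+o(1))n}$ rows; refinements for the random ensemble appear in [6]. A lower bound in terms of the dual distance is given in [2, Corollary 6]. For the stopping redundancy of a typical code of rate $1/2$, the resulting exponents are $0.1100$ and $0.0197$. For sparse ensembles, limits on redundant checks of bounded weight are studied in [9].

This paper closes the gap for the random ensemble, at every fixed rate and every fixed relative pattern size up to $1-R$. The following statements hold with high probability.

1. The optimal exponent is the function $E$ in the abstract (Theorem 1). It is attained by appending all dual codewords up to a suitable weight. At rate $1/2$, the stopping redundancy has exponent $0.0210$, and relative stopping distance $0.083$ costs exponent $0.0153$.
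2. Correcting every pattern that maximum likelihood (ML) decoding corrects costs exponent $h(R/2)-R$. Removing every removable stopping set costs the strictly larger exponent $h(\min\{R,1/2\})-R$ (Theorem 2).
3. State bits strictly reduce the exponent $E$, but they cannot bring it below the exponent of the Schwartz–Vardy bound (Theorem 3).

These results concern typical dense matrices. They do not bound the performance of specially designed codes.

The achievability proof rests on the fact that the dual code, shortened on *any* set of the relevant size, is an almost optimal covering code. For one random code this is classical [12], [13]. Here the failure probability must be small enough for a union bound over all erasure patterns. The converse refines the counting argument of [2] by treating light and heavy dual codewords separately.

Low weight redundant checks are familiar from practical decoders [10] and from statistical decoding. Our construction with state bits is close in spirit to the reduction to a small auxiliary problem in [11]. The corresponding lower bound adapts the bottleneck arguments used for resolution proofs [16].

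## II. Stopping sets and the random ensemble

### A. Definitions

Logarithms are to base 2, and $h^{-1}$ takes values in $[0,1/2]$. We write $V(N,t)=\sum_{i\le t}\binom Ni$.

Let $H$ be a binary $m\times n$ matrix, $C$ its null space, and $D=C^\perp$ its row space.

**Definition 1 (Stopping set).** A vector *covers* a set $S\subseteq[1,n]$ if it has exactly one 1 in $S$. A set covered by no row of a matrix is a *stopping set* of that matrix. The *stopping distance* is the smallest size of a non-empty stopping set. A set is *removable* if some word of $D$ covers it, and *correctable* if the corresponding columns of $H$ are linearly independent. □

ML decoding succeeds exactly on the correctable sets. If $S$ is correctable, the words of $D$ take all possible values on $S$. In particular, a non-empty correctable set is removable.

**Definition 2 (Redundancy hierarchy).** An *extension* of $H$ is any matrix with row space $D$. Let $\rho_w(H)$ be the smallest number of rows of an extension that covers every non-empty correctable set of size at most $w$. Let $\rho^*(H)$ be the smallest number of rows of an extension that covers every removable set. □

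Subsets of correctable sets are correctable. Hence $\rho_w(H)$ is the number of rows that BP needs in order to correct all correctable patterns of size at most $w$. If $C$ has minimum distance $d$, then $\rho_{d-1}(H)$ is its stopping redundancy.

### B. The exponent

Fix $0<R<1$, and put $m=\lfloor(1-R)n\rfloor$ and $k=n-m$. For $0<\ell\le1-R$, put $p=1-\ell$ and define
$$g(x)=p\,h(x/p),\qquad f(x)=h(x)-g(x),\qquad 0\le x\le p/2 .$$
Both functions are strictly increasing; for $f$ this follows from $f'(x)=\log\frac{1-x}{p-x}$.

They have the following meaning. Let $w=\lfloor\ell n\rfloor$ and $t=\lfloor xn\rfloor$. Then
$$V(n-w,t)=2^{(g(x)+o(1))n}.\tag{1}$$
Moreover, a fixed set of at least $t$ positions is disjoint from a uniformly random set of a given size $w'\ge w$ with probability at most
$$\binom{n-w}{t}\Big/\binom nt=2^{-(f(x)+o(1))n}.\tag{2}$$

**Definition 3 (Redundancy exponent).** Let $\omega=p\,h^{-1}(R/p)$ be the solution of $g(\omega)=R$. Define
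$$E(R,\ell)=h(\omega)-R=f(\omega).\qquad\square$$

For fixed $x>0$, the quantity $p\,h(x/p)$ is strictly increasing in $p$. Thus $\omega$ and $E$ are continuous and strictly increasing in $\ell$. As $\ell$ goes from $0$ to $1-R$, $\omega$ goes from $h^{-1}(R)$ to $R/2$, and $E$ goes from $0$ to $h(R/2)-R$.

### C. Known properties of the random ensemble

From now on, $H$ is uniform over all binary $m\times n$ matrices. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$, the other parameters being fixed.

It is well known that w.h.p. $H$ has rank $m$ and $C$ has minimum distance $(\delta_{GV}+o(1))n$, where $\delta_{GV}=h^{-1}(1-R)<1-R$; see [17].

**Lemma 1.**

(a) Any $j$ fixed linearly independent vectors all belong to $D$ with probability at most $2^{-jk}$.

(b) Let $T=xn+O(1)$ with $0<x\le1/2$. W.h.p., $D$ has at most $2^{(h(x)-R+o(1))n}$ non-zero words of weight at most $T$.

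(c) A fixed set of size $w$ is not correctable with probability at most $2^{w-m}$. Hence, if $\ell<1-R$, then w.h.p. at least half of the sets of size $\lfloor \ell n\rfloor$ are correctable.

*(Proof)* If the vectors in (a) equal $c_1H,\dots,c_jH$, then $c_1,\dots,c_j$ are linearly independent. For each of the at most $2^{mj}$ such tuples, the products $c_iH$ are independent and uniform. This proves (a).

Part (b) follows from (a) and the Markov inequality. For (c), each non-zero vector supported on the set belongs to $C$ with probability $2^{-m}$. A union bound and the Markov inequality give the two claims. □

## III. Optimal redundant extensions

### A. Lower bound

The first lemma shows that, below the exponent $E$, almost every large set remains a stopping set. The rows may be chosen with full knowledge of $H$.

**Lemma 2.** Fix $0<\ell<1-R$ and $0<\gamma<E(R,\ell)$. There is $c>0$ such that the following holds w.h.p. For every extension with at most $2^{\gamma n}$ rows and every $w\ge\lfloor\ell n\rfloor$, the number of stopping sets of size $w$ is at least $(1-2^{-cn})\binom nw$.

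*(Proof)* Choose $x<\omega$ with $f(x)>\gamma$, and put $t=\lfloor xn\rfloor$. Call a vector *light* if its weight is at most $t+1$, and *heavy* otherwise.

By (1), a fixed set of size $w$ is covered by at most
$$nV(n-w,t)\le 2^{(g(x)+o(1))n}$$
light vectors. By Lemma 1(a), the probability that one of them lies in $D$ is at most $2^{(g(x)-R+o(1))n}$. This is exponentially small, since $g(x)<g(\omega)=R$.

Apply the Markov inequality and take a union bound over $w$. It follows that w.h.p., for every $w\ge\lfloor\ell n\rfloor$, *all light words of $D$ together* cover an exponentially small fraction of the sets of size $w$. This event does not involve the extension.

If a heavy vector covers $S$, then its support, with one position removed, is disjoint from $S$. By (2), each heavy vector covers at most a fraction $n2^{-(f(x)+o(1))n}$ of the sets of size $w$. Since $f(x)>\gamma$, any $2^{\gamma n}$ heavy rows also cover an exponentially small fraction. □

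### B. Upper bound

The following lemma is proved in the Appendix.

**Lemma 3.** Fix $\eta>0$. Let $N,r\le n$ and $t$ satisfy $V(N,t)\ge2^{N-r+\eta n}$. The row space of a uniformly random $r\times N$ matrix has covering radius at most $t+\eta n$, except with probability $2^{-\Omega(n^{3/2})}$. The implied constant depends only on $\eta$. □

This probability is small enough to treat all shortened codes at once.

**Lemma 4 (Simultaneous covering).** Fix $\eta>0$. Let $M$ be a uniformly random $m'\times n$ matrix with $m'\le n$, and suppose that
$$V(n-w,t)\ge2^{\,n-m'+\eta n}.\tag{3}$$
Except with probability $2^{-\Omega(n^{3/2})}$, the following holds for every $S$ with $|S|\le w$ and every $z\in F_2^n$. There is a word $y$ in the row space of $M$ that vanishes on $S$ and for which $z+y$ has at most $t+\eta n$ ones outside $S$.

*(Proof)* Fix $S$, and put $N=n-|S|$ and $r=m'-|S|$. Since $V(n-w,t)\le2^{n-w}$, condition (3) gives $r\ge\eta n$.

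Condition on the columns of $M$ in $S$. Choose $r$ linearly independent coefficient vectors whose row combinations vanish on $S$. Outside $S$, these combinations form a uniformly random $r\times N$ matrix. We have $N-r=n-m'$ and $V(N,t)\ge V(n-w,t)$, so Lemma 3 applies. A union bound over the at most $2^n$ sets $S$ completes the proof. □

**Definition 4 (Light extension).** The matrix $H^{[T]}$ consists of the rows of $H$ and all non-zero words of $D$ of weight at most $T$. □

**Lemma 5.** Fix $0<\ell<1-R$ and $x>\omega$. W.h.p., $H^{[xn]}$ covers every removable set of size at most $\ell n$.

*(Proof)* Since $p>R$, we have $\omega<p/2$. Choose $x'$ with $\omega<x'<\min\{x,p/2\}$. Then choose $\eta>0$ with $g(x')>R+\eta$ and $x'+\eta<x$. By (1), Lemma 4 applies with $M=H$, $w=\lfloor\ell n\rfloor$ and $t=\lfloor x'n\rfloor$.

Let $z\in D$ cover a set $S$ of size at most $w$, and take $y$ from Lemma 4. The word $z+y\in D$ also covers $S$, and its weight is at most $t+\eta n+1\le xn$. □

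At $\ell=1-R$, condition (3) fails, and a separate argument is needed.

**Lemma 6.** Fix $x>R/2$. W.h.p., $H^{[xn]}$ covers every non-empty correctable set.

*(Proof)* Sets of size at most $m/2$ are handled by Lemma 5 with $\ell=(1-R)/2$, for which $\omega<R/2$.

Fix a set $J$ of $m$ columns, and condition on an invertible value of the submatrix $H_J$. Outside $J$, the matrix $H_J^{-1}H$ is a uniformly random $m\times k$ matrix. By Hoeffding's inequality, each row of $H_J^{-1}H$ has weight above $xn$ with probability $2^{-\Omega(n)}$, independently of the other rows. So at least $m/2$ rows do so with probability at most $2^m2^{-\Omega(n^2)}$. Hence w.h.p. this happens for no $J$, and $H$ has rank $m$.

Now let $S$ be correctable with $|S|>m/2$. Extend $S$ to a set $J$ with $H_J$ invertible. Exactly $|S|$ rows of $H_J^{-1}H$ cover $S$, and at least one of them has weight at most $xn$. □

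### C. The exact trade-off

**Theorem 1.** Fix $0<R<1$ and $0<\ell\le1-R$. For the random ensemble,
$$\frac1n\log\rho_{\lfloor\ell n\rfloor}(H)\longrightarrow E(R,\ell)\quad\text{in probability.}$$

*(Proof)* Let $\omega<x<1/2$. By Lemma 5, or by Lemma 6 when $\ell=1-R$, the extension $H^{[xn]}$ w.h.p. covers all the required sets. By Lemma 1(b), it has at most $m+2^{(h(x)-R+o(1))n}$ rows. Letting $x$ decrease to $\omega$ gives the upper bound.

Let $\ell<1-R$ and $0<\gamma<E(R,\ell)$. By Lemmas 2 and 1(c), w.h.p. every extension with at most $2^{\gamma n}$ rows has a correctable stopping set of size $\lfloor\ell n\rfloor$. This gives the lower bound. It extends to $\ell=1-R$ because $\rho_w$ is non-decreasing in $w$ and $E$ is continuous. □

**Corollary 1.** W.h.p., the stopping redundancy of $C$ is $2^{(E(R,\delta_{GV})+o(1))n}$. The smallest extension on which BP corrects every correctable pattern has $2^{(h(R/2)-R+o(1))n}$ rows.

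*(Proof)* For the first claim, apply Theorem 1 at values of $\ell$ just below and just above $\delta_{GV}$, and use the continuity of $E$. The second claim is the case $\ell=1-R$. □

Inverting $E$ gives the performance attainable at a prescribed cost.

**Corollary 2.** Fix $0<\gamma<h(R/2)-R$, and let $\ell_\gamma$ solve $E(R,\ell_\gamma)=\gamma$. Among extensions with at most $2^{\gamma n}$ rows, the following statements hold w.h.p.

(a) The largest stopping distance is $(\min\{\ell_\gamma,\delta_{GV}\}+o(1))n$.

(b) On a BEC with fixed erasure probability $\epsilon<\ell_\gamma$, some extension has BP block error probability $o(1)$. For fixed $\epsilon>\ell_\gamma$, every extension has BP block error probability $1-o(1)$.

*(Proof)* For $\ell<\ell_\gamma$, Theorem 1 provides an extension that corrects all correctable patterns of size at most $\ell n$. If also $\ell<\delta_{GV}$, all patterns of that size are correctable. This gives the lower bound in (a). Taking $\epsilon<\ell<\ell_\gamma$, Lemma 1(c) and the Markov inequality give the first part of (b).

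For $\ell$ slightly above $\ell_\gamma$, Lemma 2 shows that almost all sets of each size $w\ge\lfloor\ell n\rfloor$ are stopping sets. This gives the second part of (b). It also gives the upper bound in (a), because the stopping distance never exceeds the minimum distance. □

Lemmas 2 and 5 also identify the best SS weight distribution attainable with $2^{\gamma n}$ rows, outside a window of width $o(n)$. Below weight $\ell_\gamma n$, a light extension retains only those stopping sets that no extension can remove. Above that weight, every extension retains almost all sets.

**Example 1.** Suppose that the coefficients of the linear combinations are chosen without looking at $H$, as in the block extension of [7] and the generic collections of [4]. Each non-zero combination is a uniform vector, so it covers a given set of size $w$ with probability $w2^{-w}$. For $\ell<1-R$, such a rule therefore needs $2^{(\ell-o(1))n}$ rows to succeed w.h.p. At $R=1/2$ and $\ell=\delta_{GV}$, choosing the rows as a function of $H$ lowers the exponent from $0.1100$ to $0.0210$. □

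### D. Removing all removable stopping sets

Corollary 1 concerns block errors. To recover every individual bit that ML decoding recovers, also on uncorrectable patterns, BP needs all removable sets to be covered. The two requirements were distinguished in [8]. They turn out to have different exponents. The rows forced in the next proof are chordless circuits in the sense of matroid theory; compare [19].

**Theorem 2.** For the random ensemble with fixed $0<R<1$,
$$\frac1n\log\rho^*(H)\longrightarrow h(\min\{R,1/2\})-R\quad\text{in probability.}$$

*(Proof)* W.h.p. $\dim D=n-k$. Let $z$ be a lightest word of $D$ that covers a given set $S$. If $z$ had more than $k$ ones outside $S$, these positions would support a non-zero word $y\in D$. Then $z+y$ would be a lighter covering word. Thus $H^{[k+1]}$ covers every removable set. Lemma 1(b), or the bound $|D|\le2^m$ when $R\ge1/2$, gives the upper bound.

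For the lower bound, fix $x$ with $h^{-1}(R)<x<\min\{R,1/2\}$, and put $t=\lfloor xn\rfloor$ and $\Lambda=\binom nt2^{-k}$. The vectors $cH$ with $c\ne0$ are uniform and pairwise independent, and they are distinct when $H$ has full rank. By the Chebyshev inequality, w.h.p. $D$ has at least $\Lambda/2$ words of weight $t$.

Call such a word $z$ *isolated* if every other non-zero word of $D$ has at least two ones outside the support of $z$. By Lemma 1(a) with $j=2$, the expected number of non-isolated words of weight $t$ is at most
$$\binom nt(n+1)2^t\,2^{-2k}=o(\Lambda).$$
So w.h.p. at least $\Lambda/4$ words are isolated.

For an isolated word $z$, let $S$ consist of the complement of its support together with one position of the support. Then $z$ is the only word of $D$ that covers $S$, so $z$ must be a row. Letting $x$ increase to $\min\{R,1/2\}$ completes the proof. □

## IV. Redundant matrices with state bits

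A representation of a code may have redundant columns as well as redundant rows [14].

**Definition 5 (Generalized parity check matrix).** A binary matrix $\Gamma$ is a *generalized parity check matrix* of $C$ if the projection of its null space on the first $n$ coordinates equals $C$. The remaining coordinates are *state bits*, and BP treats them as erased. The *size* of $\Gamma$ is its number of ones. Let $\chi_w(H)$ be the smallest size for which BP recovers the codeword from every correctable pattern of at most $w$ erasures. □

Without state bits, the size and the number of non-zero rows differ by a factor of at most $n$. The exponents of $\chi_w$ and $\rho_w$ can therefore be compared directly.

Put $\tau=h^{-1}(R)$, so that $\tau<\omega$. The increasing function $h+g$ is smaller than $2R$ at $\tau$ and larger than $2R$ at $\omega$. Hence there is a unique $\nu\in(\tau,\omega)$ with
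$$h(\nu)+g(\nu)=2R.$$

### A. Upper bound

The construction first recovers a small number of auxiliary linear functions of the codeword. Once they are known, they act as additional parity checks, and lighter words suffice.

**Lemma 7.** Fix $0<\ell\le1-R$. W.h.p., $\chi_{\lfloor\ell n\rfloor}(H)\le2^{(f(\nu)+o(1))n}$.

*(Proof)* Put $\beta=R-g(\nu)=h(\nu)-R$. Then $0<\beta<R$ and $f(\nu)=2\beta$. Fix a small $\eta>0$, and put
$$b=\lceil(\beta+2\eta)n\rceil,\qquad t=\lfloor\nu n\rfloor,\qquad T=t+\eta n+1 .$$
Let $B$ be a uniformly random $b\times n$ matrix, independent of $H$. Denote the transmitted bits by $X$, and introduce a state bit $s_a$ for every $a\in F_2^b$. The checks of $\Gamma$ are:

1. the equations $HX=0$;
2. $s_0=0$, and $s_a+s_{a'}+s_{a+a'}=0$ for distinct non-zero $a,a'$;
3. $s_a+\langle u,X\rangle=0$ for every $a$ and every $u\in aB+D$ of weight at most $T$.

Every $X\in C$ satisfies these checks with $s_a=\langle aB,X\rangle$. Thus $\Gamma$ is a generalized parity check matrix of $C$.

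There are at most $4^b$ checks of type 2. The expected number of checks of type 3 is at most $1+2^{b-k}V(n,T)$. So w.h.p. the size of $\Gamma$ has exponent at most
$$\max\{2\beta+4\eta,\ h(\nu+\eta)-R+\beta+2\eta\}+o(1).$$
The maximum tends to $2\beta$ as $\eta\to0$.

For each linear hyperplane $Q\subset F_2^b$, let $M_Q$ consist of the rows of $H$ and the rows $aB$, where $a$ runs through a fixed basis of $Q$. This is a uniformly random matrix with $m'=m+b-1\le n$ rows, and
$$n-m'=(g(\nu)-2\eta)n+O(1).$$
By (1), condition (3) holds with $w=\lfloor\ell n\rfloor$. There are fewer than $2^b$ hyperplanes, so w.h.p. the conclusion of Lemma 4 holds for every $M_Q$. Consequently, w.h.p. over $H$, some $B$ has both this property and the stated size bound.

Let $S$ be a correctable pattern of size at most $w$. Given $Q$, take $a\notin Q$. Since $S$ is correctable, some $z\in aB+D$ vanishes on $S$. Lemma 4 then gives a word
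$$u=z+y\in a'B+D,\qquad a'\in a+Q,$$
which vanishes on $S$ and has weight at most $T$. A check of type 3 recovers $s_{a'}$, and $a'\notin Q$.

Thus the indices of the recovered state bits lie in no hyperplane, so they span $F_2^b$. The checks of type 2 now recover all state bits.

Finally, let $i\in S$, and choose $z\in D$ whose only 1 in $S$ is at $i$. Lemma 4, applied to any $M_Q$, gives a check of type 3 in which $X_i$ is the only unknown. □

### B. Lower bound

**Lemma 8.** Fix $0<\ell\le1-R$. W.h.p., $\chi_{\lfloor\ell n\rfloor}(H)\ge2^{(f(\tau)-o(1))n}$.

*(Proof)* By monotonicity and continuity, we may assume $\ell<1-R$. Fix $0<x<\tau$ and put $t=\lfloor xn\rfloor$. By Lemma 1(b), w.h.p. every non-zero word of $D$ has weight greater than $t+1$.

We also use the list size argument of [15]. Fix an integer $j>1/(R-h(x))$. If a coset of $D$ has more than $L=2^j$ words of weight at most $t$, then some Hamming ball of radius $t$ contains $j$ linearly independent words of $D$. By Lemma 1(a), this has probability at most $2^n(V(n,t)2^{-k})^j=o(1)$. We therefore assume that every coset has at most $L$ such words.

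Let $\Gamma$ have size $\sigma$. Replace each check of degree greater than 3 by a chain of checks of degree 3, joined by new state bits. The new matrix has at most $\sigma$ non-zero rows, and BP on it recovers every bit that BP on $\Gamma$ recovers.

For an erasure pattern $S$, run BP one bit at a time, and attach a word to each known bit:

- an unerased bit $X_i$ receives the unit vector $e_i$;
- a bit recovered by a check receives the sum of the words of the other bits in that check.

Every attached word $u$ vanishes on $S$, and its bit equals $\langle u,X\rangle$ throughout the null space. Hence all words that can be attached to one bit, over all patterns $S$, lie in a single coset of $D$.

Suppose that an erased bit $X_i$ is recovered with word $u$. Then $u+e_i$ is a non-zero word of $D$, so $u$ has weight greater than $t$. Consider the first attached word of weight greater than $t$. It equals $u_1+u_2$, where $u_1$ and $u_2$ have weight at most $t$ and are attached to two bits of one check. It therefore belongs to a list of at most $3L^2\sigma$ words of weight greater than $t$, and this list does not depend on $S$.

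Since the word vanishes on $S$, (2) shows that BP recovers any erased bit for at most a fraction
$$3L^2\sigma\,2^{-(f(x)+o(1))n}$$
of the patterns of size $\lfloor\ell n\rfloor$. If $\Gamma$ corrects all correctable patterns of that size, this fraction is at least $1/2$ by Lemma 1(c). Letting $x$ increase to $\tau$ proves the claim. □

### C. Comparison

**Theorem 3.** Fix $0<R<1$ and $0<\ell\le1-R$. For the random ensemble, w.h.p.
$$f(\tau)-o(1)\le\frac1n\log\chi_{\lfloor\ell n\rfloor}(H)\le f(\nu)+o(1),$$
and $0<f(\tau)<f(\nu)<E(R,\ell)$.

*(Proof)* The bounds are Lemmas 7 and 8. The strict inequalities hold because $f$ is strictly increasing, $f(0)=0$, and $0<\tau<\nu<\omega$. □

The lower exponent can be written as
$$f(\tau)=h(\ell)-(1-\tau)\,h\Big(\frac{\ell}{1-\tau}\Big).$$
This is the expression in [2, Corollary 6], evaluated at the typical dual distance. For random codes that bound is therefore not tight for ordinary parity check matrices, but it remains valid when state bits are allowed.

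**Example 2.** Table I lists the exponents for $R=1/2$. Its second row corresponds to the stopping redundancy, and its last row to ML block decoding. For comparison, the exponent in Theorem 2 is $0.5$. □

**Table I.** Exponents for $R=1/2$ (rounded).

| $\ell$ | Sampling bound [3], [4] | Rows only, exact: $E$ | State bits, upper: $f(\nu)$ | State bits, lower: $f(\tau)$ |
|---|---|---|---|---|
| 0.083 | 0.0830 | **0.0153** | 0.0150 | 0.0146 |
| $\delta_{GV}=0.110$ | 0.1100 | **0.0210** | 0.0203 | 0.0197 |
| 0.300 | 0.3000 | **0.0773** | 0.0676 | 0.0607 |
| 0.500 | 0.5000 | **0.3113** | 0.1528 | 0.1199 |

## V. Conclusion

For the binary random matrix ensemble at any fixed rate, we have determined the optimal trade-off between the exponent of the number of redundant rows and the performance of BP on erasures. A single function $E(R,\ell)$ governs both worst-case correctable patterns and random patterns, and the lightest dual codewords attain it.

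State bits give an exponential saving over every choice of redundant rows. Their exact exponent is not determined here; it lies between $f(\tau)$ and $f(\nu)$.

## Appendix

### Proof of Lemma 3

Write $\mu(A)=|A|/2^N$ for $A\subseteq F_2^N$. The hypothesis implies $r\ge\eta n$. Denote the rows by $y_1,\dots,y_r$, and put
$$s=\lfloor\eta n/3\rfloor,\qquad\theta=2^{-\sqrt n}.$$
Throughout, $n$ is sufficiently large in terms of $\eta$.

*Step 1: growth by translation.* This step uses the translation argument of [12]. Let $A_0$ be the Hamming ball of radius $t$ about $0$, and put
$$A_i=A_{i-1}\cup(A_{i-1}+y_i),\qquad 1\le i\le r-s .$$
Call step $i$ *bad* if $\mu(A_{i-1})\le\theta$ and $\mu(A_i)<(2-1/n)\mu(A_{i-1})$.

Given the earlier rows, the expected value of $\mu(A_{i-1}\cap(A_{i-1}+y_i))$ is $\mu(A_{i-1})^2$. By the Markov inequality, each step is bad with conditional probability at most $n\theta$. Hence at least $\eta n/3$ steps are bad with probability at most
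$$2^n(n\theta)^{\eta n/3}=2^{-\Omega(n^{3/2})}.$$

Suppose that fewer steps are bad, and put $A=A_{r-s}$. If $\mu(A)\le\theta$, then at least $r-2\eta n/3$ steps multiply the density by at least $2-1/n$, and no step decreases it. Since $\mu(A_0)\ge2^{-r+\eta n}$, this would give
$$\mu(A)\ge2^{\eta n/3}\Big(1-\frac1{2n}\Big)^n>1,$$
which is impossible. Thus $\mu(A)>\theta$.

*Step 2: concentration.* Let $\varphi(z)$ be the Hamming distance from $z$ to $A$, and let $\bar\varphi$ be its mean for uniform $z$. Changing one coordinate changes $\varphi$ by at most 1. By the bounded differences inequality [18], a deviation of at least $\lambda$ from the mean in a given direction has probability at most $e^{-2\lambda^2/N}$.

Since $\varphi=0$ on $A$, we have $\theta\le e^{-2\bar\varphi^2/N}$. Hence $\bar\varphi\le n^{3/4}\le\eta n/2$. The set $U=\{z:\varphi(z)>\eta n\}$ therefore satisfies
$$\mu(U)\le e^{-\eta^2n/2}.$$

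*Step 3: the remaining rows.* Every point outside $U$ is within distance $t+\eta n$ of the row space. So a point $z$ can be farther from the row space only if $z+y_i\in U$ for each of the last $s$ rows. These rows are uniform, mutually independent, and independent of $U$. The probability that such a point exists is at most
$$2^Ne^{-\eta^2ns/2}=2^{-\Omega(n^2)}.$$
Adding the failure probability of Step 1 proves the lemma. □
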